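\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bw}{\boldsymbol\omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}

\begin{document}

\title{A Short Proof of the Minimax Guarantee for Kernel Two-Sample Testing with Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Fourier features reduce the quadratic cost of the Maximum Mean Discrepancy (MMD) two-sample test. Choi and Kim showed that order $n^{2d/(4s+d)}$ features suffice for the resulting permutation test to attain the minimax separation rate $n^{-2s/(4s+d)}$ over a Sobolev ball. Their proof combines variance formulas for U-statistics, a combinatorial bound on the permutation variance, and a separate analysis of the biased statistic. We give a short, self-contained proof that needs none of these. We hold the permutation fixed and expand one squared norm. This single expansion controls the observed and the permuted statistic, biased or unbiased, and the critical value is never estimated. The theorem is obtained in full, for arbitrary sample sizes and with explicit constants. It also extends to the test that uses only $\lceil 1/\alpha\rceil-1$ random permutations.
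\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A two-sample test decides from independent samples whether two distributions are equal. The kernel test of \citet{gretton2012} does so by estimating the maximum mean discrepancy (MMD), at a cost quadratic in the sample size. \citet{zhao2015} proposed to replace the kernel by an average over $R$ random Fourier features \citep[RFF,][]{rahimi2007}. The cost then becomes proportional to $R$ times the sample size, and one would like to know how small $R$ can be without a loss in the rate of testing.

The main theorem of \citet[Theorem 6]{ck} addresses this question for boundedly supported densities on $\R^d$ whose difference has Sobolev smoothness $s$. With $n$ the smaller sample size, it says that $R$ of order $n^{2d/(4s+d)}$ is enough for the RFF-MMD permutation test to detect an $L_2$ distance of order $n^{-2s/(4s+d)}$. This is the minimax rate \citep{li2019,schrab2023}, and the cost is sub-quadratic when $s>d/4$.

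Most of the work in the original proof comes from its first step, which is to bound the test statistic from below and the random critical value from above. The two bounds need different calculations, and both must then be transferred from the unbiased to the biased statistic. The purpose of this paper is to show that one elementary calculation can replace all of them.

\subsection{Related work}

The standard route to the finite-sample power of a permutation test is the two moments method of \citet{kim2022}. It bounds the critical value through the mean and variance of the permuted statistic given the data. \citet{ck} follow this route, and they also import variance and bias estimates from \citet{schrab2023} and \citet{kimschrab2023}. We know of no other proof of their theorem.

Several later papers are close in subject. \citet[Theorem 1]{domingo2025} give a quantitative refinement of the power bound of \citet{kim2022} for U-statistics, valid for any number $B\ge 1/\alpha-1$ of permutations. \citet{hagrass2026} recover the Sobolev rate of the exact unbiased MMD test, for comparable sample sizes, from a variance bound and a threshold bound. \citet{mukherjee2025} analyze random features for a spectrally regularized statistic, and \citet{chatalic2025} analyze a Nystr\"om approximation under MMD separation. \citet{choi2026} reach the minimax rate in near-linear time with a different test, whose kernel approximation is accurate enough to inherit the power of the exact test.

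Our argument borrows the following ideas. Markov's inequality is applied to the permutation $p$-value as in \citet{berrett2021}. Conditioning on the permutation is a classical step in the asymptotic theory of the permuted difference of means \citep[Section 15.2]{lehmann2005}, and conditioning on the random features is used by \citet{mukherjee2025}. Comparing a squared mean difference with a Frobenius norm is familiar from \citet{bai1996} and \citet{chen2010}, and \citet{chan2014} treat a linear variance term by Cauchy--Schwarz much as we do. The frequency cut-off in our last step is standard \citep{li2019,hagrass2026}. From \citet{ck} we keep the observation that bounded support limits the contribution of any single frequency. What we add is a finite-sample expansion that holds for every permutation and lets these steps join into a complete proof.

\subsection{Our contributions}

\begin{itemize}
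\item \textbf{A power bound without a critical value (Section~\ref{sec:results}).} Propositions~\ref{prop:fixed} and~\ref{prop:random} bound the type II error of the biased and the unbiased test by the same two explicit terms. The only distributional fact needed about a random permutation is that the weights it assigns to two observations are negatively correlated.
\item \textbf{A short proof of the minimax guarantee (Section~\ref{sec:results}).} Theorem~\ref{thm:main} contains Theorem 6 of \citet{ck}. Its proof uses only basic Fourier analysis and the inequalities of Markov, Minkowski and Cauchy--Schwarz.
\item \textbf{The remaining guarantees (Section~\ref{sec:other}).} The other positive results of \citet{ck} follow from the same two-term bound. Their inconsistency theorem also has a short proof in our notation.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:background} defines the tests. Section~\ref{sec:main} explains the idea, states the main results and compares the two proofs. Section~\ref{sec:other} treats the remaining guarantees, and Section~\ref{sec:discussion} concludes. The complete proof of Theorem~\ref{thm:main} consists of Appendix~\ref{app:lemmas} and Appendices~\ref{app:fixed}--\ref{app:main}.

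\section{Background}\label{sec:background}

This section fixes the notation for the testing problem, the statistics and their calibration.

\subsection{Two-sample problem}

We observe independent samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$, drawn i.i.d.\ from distributions $P_X$ and $P_Y$ on $\R^d$, where $n_1,n_2\ge2$. Put
\[
N=n_1+n_2,\qquad n=\min\{n_1,n_2\},\qquad \eta=\frac1{n_1}+\frac1{n_2}\le\frac2n .
\]
The pooled sample is $(Z_1,\dots,Z_N)=(X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_2})$. We write $X,X'\sim P_X$ and $Y,Y'\sim P_Y$ for generic independent copies.

Fix $\alpha,\beta\in(0,1)$. A test $\Delta$ rejects the hypothesis $P_X=P_Y$ when $\Delta=1$. For a class $\mathcal C$ of pairs with densities $p_X,p_Y$, its \emph{uniform separation rate} in $L_2$ is
\[
\rho(\Delta,\beta,\mathcal C)=\inf\bigl\{\epsilon>0:\ \Pb(\Delta=0)\le\beta\text{ for all pairs in $\mathcal C$ with }\|p_X-p_Y\|_2\ge\epsilon\bigr\}.
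\]
The probability covers the data and any randomness used by the test.

\subsection{MMD and random Fourier features}

Let $k$ be a continuous, translation-invariant, positive definite kernel on $\R^d$, and let $K=k(0,0)>0$. By Bochner's theorem there is a symmetric probability measure $\Lambda$ with $k(x,y)=K\,\E_{\omega\sim\Lambda}\cos(\omega^\top(x-y))$. In particular, $|k|\le K$. Draw $\bw=(\omega_1,\dots,\omega_R)$ i.i.d.\ from $\Lambda$, independently of the data, and set
\[
\psi(x)=\sqrt{K/R}\,\bigl(\cos\omega_r^\top x,\ \sin\omega_r^\top x\bigr)_{r=1}^R,
\qquad
\hat k(x,y)=\ip{\psi(x)}{\psi(y)}=\frac KR\sum_{r=1}^R\cos\bigl(\omega_r^\top(x-y)\bigr).
\]
Then $\E\hat k(x,y)=k(x,y)$, and $\|\psi(x)\|^2=K$ for every $x$. With $\phi_X,\phi_Y$ the characteristic functions of the two distributions, the squared MMD is
\[
\theta:=\E k(X,X')+\E k(Y,Y')-2\E k(X,Y)=\E h(\omega),
\qquad\text{where } h(\omega):=K|\phi_X(\omega)-\phi_Y(\omega)|^2 .
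\]

Let $A_1$ and $A_2$ be the averages of $\hat k(X_i,X_j)$ and of $\hat k(Y_i,Y_j)$ over pairs $i\ne j$. The biased and unbiased RFF-MMD statistics are
\[
V=\Bigl\|\frac1{n_1}\sum_{i=1}^{n_1}\psi(X_i)-\frac1{n_2}\sum_{j=1}^{n_2}\psi(Y_j)\Bigr\|^2,
\qquad
U=A_1+A_2-\frac2{n_1n_2}\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}\hat k(X_i,Y_j).
\]
We have $\|\sum_i\psi(X_i)\|^2=n_1K+n_1(n_1-1)A_1$, and likewise for the second sample. Hence both statistics can be computed in time $O(NRd)$, and
\begin{equation}\label{eq:UV}
U=(V-\eta K)+\frac{A_1}{n_1}+\frac{A_2}{n_2}.
\end{equation}

\subsection{Permutation tests}\label{sec:perm}

Let $T$ be $V$ or $U$. For a permutation $\pi$ of $\{1,\dots,N\}$, let $T^\pi$ be the statistic computed from $(Z_{\pi(1)},\dots,Z_{\pi(N)})$ with the same frequencies. The \emph{full} permutation test rejects when
\[
T>\inf\{x:\widehat F(x)\ge1-\alpha\},
\]
where $\widehat F$ is the empirical distribution function of the $N!$ values $T^\pi$. The \emph{Monte Carlo} test takes $\widehat F$ from the values $T,T^{\pi_1},\dots,T^{\pi_B}$ instead, for independent uniform permutations $\pi_1,\dots,\pi_B$. We assume $B\ge1/\alpha-1$, since otherwise this test never rejects. Both tests have level $\alpha$ \citep{hemerik2018}.

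Unless stated otherwise, $\Delta$ denotes any of these four tests: based on $V$ or $U$, and full or Monte Carlo.

\section{Uniform consistency in $L_2$ metric}\label{sec:main}

We first describe the idea of the proof and then state the results in the order in which they are proved.

\subsection{Preliminaries and intuition}\label{sec:intuition}

Hold the frequencies fixed, and measure signal and noise by
\begin{gather*}
\delta=\E[\psi(X)-\psi(Y)\mid\bw],\qquad D=\|\delta\|^2=\frac1R\sum_{r=1}^Rh(\omega_r),\\
\sigma^2=\max\bigl\{\E[\hat k(X,X')^2\mid\bw],\ \E[\hat k(Y,Y')^2\mid\bw]\bigr\}.
\end{gather*}
A permutation only reassigns weights to the observations. Put $a_{\pi(i)}=1/n_1$ for $i\le n_1$ and $a_{\pi(i)}=-1/n_2$ for $i>n_1$. Then
\begin{equation}\label{eq:weights}
V^\pi=\Bigl\|\sum_{i=1}^Na_i\psi(Z_i)\Bigr\|^2,\qquad \sum_{i=1}^Na_i=0,\qquad\sum_{i=1}^Na_i^2=\eta .
\end{equation}
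Let
\[
b=b(\pi)=a_1+\dots+a_{n_1}\in[-1,1]
\]
be the total weight that falls on the first sample.

For a \emph{fixed} permutation, the vector in \eqref{eq:weights} is a sum of independent terms, and its mean is $b\delta$. Expanding its squared norm shows that both $V^\pi-\eta K$ and $U^\pi$ equal $b^2D$, up to an error of order $\sqrt{\eta\sigma D}+\eta\sigma$. The error bound does not depend on $\pi$, because $\sum_ia_i^2$ does not. The identity permutation has $b=1$, whereas a random permutation has $\E b^2\le\eta$. So once $D$ is much larger than $\eta\sigma$, the observed statistic exceeds a typical permuted one by about $D$, and the test rejects.

\subsection{Main results}\label{sec:results}

The first proposition makes this reasoning precise. It is proved in Appendix~\ref{app:fixed}.

\begin{proposition}\label{prop:fixed}
Let $T$ be $V$ or $U$, and let $\pi$ be a uniform permutation independent of the data and the frequencies. Whenever $D>0$,
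\[
\Pb(T^\pi\ge T\mid\bw)\le\frac{648\,\sigma}{nD}.
\]
\end{proposition}

The frequencies now enter only through the two scalars $D$ and $\sigma$. Averaging over them gives the next bound, proved in Appendix~\ref{app:random}.

\begin{proposition}\label{prop:random}
Let $\tau^2=\max\{\E k(X,X')^2,\E k(Y,Y')^2\}$. If $\theta>0$, then
\begin{equation}\label{eq:master}
\Pb(\Delta=0)\le\frac{4\,\E h(\omega)^2}{R\,\theta^2}+\frac{4000}{\alpha n\theta}\sqrt{\tau^2+\frac{K^2}R}.
\end{equation}
\end{proposition}

The first term bounds the chance that the frequencies miss the signal. The second bounds the chance that sampling noise hides it.

We now specialize to Sobolev alternatives. Write $\hat f(\omega)=(2\pi)^{-d/2}\int f(x)e^{-\mathrm i\omega^\top x}dx$. For $s,M_1,M_2,M_3>0$, let $\mathcal C_{L_2}$ consist of the pairs whose densities are bounded by $M_2$, vanish outside $[-M_3,M_3]^d$, and have a difference $\xi=p_X-p_Y$ with
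\[
\int\|\omega\|^{2s}|\hat\xi(\omega)|^2d\omega\le(2\pi)^dM_1^2 .
\]
Let $\kappa:\R^d\to[0,\infty)$ be continuous and positive definite with $\int\kappa=1$, and put
\[
k_\lambda(x,y)=\lambda^{-d}\kappa\bigl((x-y)/\lambda\bigr).
\]
The function $g=(2\pi)^{d/2}\hat\kappa$ is continuous and nonnegative, and $g(0)=1$. We can therefore fix $c>0$, depending only on $\kappa$, such that $g(\omega)\ge1/2$ for $\|\omega\|\le c$.

\begin{theorem}\label{thm:main}
Use the kernel $k_\lambda$ with $\lambda=n^{-2/(4s+d)}$, and define
\[
C_R=\frac{32\,\kappa(0)(2M_3)^d}{\beta},\qquad
C_{L_2}^2=\max\Bigl\{\frac{2(2\pi)^dM_1^2}{c^{2s}},\ \frac{50000\sqrt{\kappa(0)M_2}}{\alpha\beta}\Bigr\}.
\]
For all $n_1,n_2\ge2$ and all $R\ge C_R\,n^{2d/(4s+d)}$, each of the tests $\Delta$ of Section~\ref{sec:perm} satisfies
\[
\rho(\Delta,\beta,\mathcal C_{L_2})\le C_{L_2}\,n^{-2s/(4s+d)}.
\]
For the smallest such $R$, the statistics $V$ and $U$ are computed in time $O(Nn^{2d/(4s+d)}d)$.
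\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem 6 of \citet{ck} is the case in which $\kappa$ is a product of one-dimensional kernels and the test is the full one. As in that theorem, once the base kernel is fixed, $C_R$ depends only on $M_3$, $\beta$ and $d$. (Their notation suppresses the base kernel, which their proof normalizes to $\kappa(0)=1$.) With $B=\lceil1/\alpha\rceil-1$ and $\alpha$ fixed, the stated running time holds for the whole Monte Carlo test.

\subsection{Comparison with the original proof}

The proof in \citet[Appendix B.5]{ck} has four parts.
\begin{enumerate}
\item The variance of $U$ is split into three terms. They are bounded with the help of the variance formula for two-sample U-statistics and Proposition 3 of \citet{schrab2023}.
\item The critical value is bounded through the permutation variance of $U$. This is a sum over eight indices, controlled by Appendix F of \citet{kim2022}.
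\item The result is transferred to $V$ by comparing the two critical values and bounding the mean and variance of $V-U$, following \citet{kimschrab2023}.
\item The mean of $U$ is bounded below by a convolution estimate of \citet{schrab2023}. An extra term is retained in order to cancel part of the variance.
\end{enumerate}
Here the first three parts are replaced by the expansion \eqref{eq:expand} below, followed by an average over the frequencies. No permutation variance is computed or cited, and the passage between $V$ and $U$ is one application of the triangle inequality. In the fourth part nothing is left to cancel, because the same number $\sigma$ controls the linear and the quadratic term of the expansion. A frequency cut-off is therefore enough.

\section{Further guarantees}\label{sec:other}

The results of this section are not needed for Theorem~\ref{thm:main}. They show that the same viewpoint covers the other theorems of \citet{ck}.

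\subsection{Consistency in MMD metric}

The three parts of the next corollary give Theorem 5, Theorem 7 and Proposition 8 of \citet{ck}, respectively. Each is read off from \eqref{eq:master} in Appendix~\ref{app:mmd}.

\begin{corollary}\label{cor:mmd}
The following statements hold.
\begin{enumerate}
\item[(i)] For a fixed kernel and a fixed pair with $\theta>0$, the power of $\Delta$ tends to one as $n,R\to\infty$.
\item[(ii)] If $R\ge n$ and $\theta\ge6016K/(\alpha\beta n)$, then $\Pb(\Delta=0)\le\beta$.
\item[(iii)] Let $k$ be a Gaussian kernel, let $P_X$ and $P_Y$ be Gaussian with a common covariance $\Sigma$, and put $z=\E e^{-\omega^\top\Sigma\omega}$. If $R\ge24/(\beta z)$ and $\theta\ge12000K/(\alpha\beta n)$, then $\Pb(\Delta=0)\le\beta$.
\end{enumerate}
\end{corollary}

\subsection{Lack of consistency}

The growth of $R$ in part (i) cannot be dropped. The following statement is Theorem 3 and Corollary 4 of \citet{ck}, without their condition on the ratio of the sample sizes. Like them, we use the distributions of \citet{chwialkowski2015}. The proof in Appendix~\ref{app:neg} combines these with the two-permutation argument of \citet{hoeffding1952}.

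\begin{proposition}\label{prop:neg}
Suppose that $\Lambda$ has a density, and fix $R\ge1$ and $\epsilon>0$. There are uncountably many pairs $P_X\ne P_Y$ for which the full tests based on $V$ and on $U$ satisfy $\limsup_{n\to\infty}\Pb(\Delta=1)\le\alpha+\epsilon$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The simplification comes from the order of conditioning. Given the data, a permuted statistic is a quadratic form in dependent weights, and its variance involves four weights at a time. Given the permutation, it is a quadratic form in independent observations, and the observed statistic is just one more instance of it.

The short argument has a price in the constants. We have not optimized the numerical factors, and our $C_{L_2}$ grows like $(\alpha\beta)^{-1/2}$. The theorem of \citet{ck} leaves this dependence unspecified, but estimates of the critical value give a milder dependence on $\alpha$, which is logarithmic in \citet{schrab2023}. That matters when tests are aggregated over many bandwidths. It would be useful to know whether higher moments in our expansion recover it with equally little work.

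\appendix

\section{Technical lemmas}\label{app:lemmas}

We need two elementary facts. In this appendix and in Appendix~\ref{app:fixed}, the frequencies are fixed, and all probabilities and expectations are conditional on them. Write
\[
\psi_i=\psi(Z_i),\qquad m_i=\E\psi_i,\qquad e_i=\psi_i-m_i .
\]

The first lemma reduces the type II error to a comparison with one permuted statistic.

\begin{lemma}\label{lem:markov}
If $\pi$ is a uniform permutation independent of the data, then $\Pb(\Delta=0)\le\frac2\alpha\,\Pb(T^\pi\ge T)$.
\end{lemma}

\begin{proof}
If $\Delta=0$, then $\widehat F(x)<1-\alpha$ for all $x<T$. Thus more than a fraction $\alpha$ of the finitely many values defining $\widehat F$ are at least $T$. For the full test, this fraction has mean $\Pb(T^\pi\ge T)$, and Markov's inequality applies. For the Monte Carlo test, $\Delta=0$ forces the number of $j\le B$ with $T^{\pi_j}\ge T$ to be at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$. This number has mean $B\,\Pb(T^\pi\ge T)$, and Markov's inequality applies again.
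\end{proof}

The second lemma shows that $\sigma$ controls every inner product that we shall meet.

\begin{lemma}\label{lem:moments}
For all $i\ne j$ and all $u\in\R^{2R}$,
\[
\|m_i\|^2\le\sigma,\qquad
\E\ip{u}{e_i}^2\le\sigma\|u\|^2,\qquad
\E\ip{e_i}{e_j}^2\le\E\ip{\psi_i}{\psi_j}^2\le\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $S_i=\E\psi_i\psi_i^\top$, and let $\psi_i'$ be an independent copy of $\psi_i$. Then $\|S_i\|_F^2=\E\ip{\psi_i}{\psi_i'}^2\le\sigma^2$ and $\|m_i\|^2=\E\ip{\psi_i}{\psi_i'}\le\sigma$. The Cauchy--Schwarz inequality for the Frobenius inner product gives
\[
\E\ip{u}{\psi_i}^2=\ip{uu^\top}{S_i}_F\le\sigma\|u\|^2,\qquad
\E\ip{\psi_i}{\psi_j}^2=\ip{S_i}{S_j}_F\le\sigma^2 .
\]
Centering one factor, with the other held fixed, replaces a second moment by a variance and cannot increase it. We do this once in the first bound and twice in the second.
\end{proof}

\section{Proofs}

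\paragraph{Notation.} For a real random variable $W$, put $\rms{W}=(\E W^2)^{1/2}$. The weights $a_i$ and their partial sum $b$ are those of Section~\ref{sec:intuition}.

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Subtracting a constant from the statistic does not change the event $\{T^\pi\ge T\}$, so we take $T$ to be $V-\eta K$ or $U$. Put $t=\eta\sigma/D$. Since $\eta\le2/n$, it suffices to show that $\Pb(T^\pi\ge T)\le324\,t$, and we may assume $t\le1$.

\subsubsection*{A fixed permutation}

The weights sum to $b$ on the first sample and to $-b$ on the second, so $\sum_ia_i\psi_i=b\delta+\sum_ia_ie_i$. Taking squared norms and using \eqref{eq:weights},
\begin{equation}\label{eq:expand}
V^\pi-\eta K-b^2D=2b\sum_ia_i\ip{\delta}{e_i}+2\sum_{i<j}a_ia_j\ip{e_i}{e_j}+\sum_ia_i^2\bigl(\|e_i\|^2-K\bigr).
\end{equation}
The $e_i$ are independent and centered. Hence the summands of the first sum are orthogonal, and so are those of the second. For the third sum, $\|\psi_i\|^2=K$ gives $\|e_i\|^2-K=-\|m_i\|^2-2\ip{m_i}{e_i}$. By Lemma~\ref{lem:moments}, the three terms on the right of \eqref{eq:expand} therefore have root mean square at most
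\[
2\sqrt{\eta\sigma D},\qquad\sqrt2\,\eta\sigma,\qquad3\eta\sigma .
\]
By \eqref{eq:UV}, passing to $U^\pi$ adds $A_1^\pi/n_1+A_2^\pi/n_2$. This has root mean square at most $\eta\sigma$, because $A_1^\pi$ and $A_2^\pi$ are averages of terms $\ip{\psi_i}{\psi_j}$ with $i\ne j$. Dividing by $D$, we find that for both statistics and for every permutation,
\begin{equation}\label{eq:uniform}
\rms{T^\pi/D-b^2}\le2\sqrt t+6t\le8\sqrt t .
\end{equation}

\subsubsection*{A random permutation}

Now let $\pi$ be uniform. Bound \eqref{eq:uniform} remains true, as we see by averaging its square over $\pi$. The weights are exchangeable and sum to zero, so $(N-1)\E a_1a_2=-\E a_1^2\le0$. Also $D\le4\sigma$ by Lemma~\ref{lem:moments}. Consequently
\begin{equation}\label{eq:b}
\E b^4\le\E b^2\le\sum_{i\le n_1}\E a_i^2\le\eta,\qquad\text{and}\qquad\eta\le4t .
\end{equation}
Apply \eqref{eq:uniform} to $\pi$ and to the identity permutation, for which $b=1$. This gives
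\[
\rms{1+\frac{T^\pi-T}{D}}\le\rms{1-\frac TD}+\rms{\frac{T^\pi}D-b^2}+\rms{b^2}\le(8+8+2)\sqrt t .
\]
The variable on the left is at least one when $T^\pi\ge T$. By Markov's inequality, that event has probability at most $18^2t=324\,t$. \qed

\subsection{Proof of Proposition~\ref{prop:random}}\label{app:random}

The signal $D$ is the average of $R$ independent copies of $h(\omega)$, whose mean is $\theta$. Chebyshev's inequality gives
\[
\Pb(D<\theta/2)\le\frac{4\,\E h(\omega)^2}{R\,\theta^2}.
\]
When $D\ge\theta/2$, Lemma~\ref{lem:markov} and Proposition~\ref{prop:fixed} give $\Pb(\Delta=0\mid\bw)\le2592\,\sigma/(\alpha n\theta)$.

It remains to bound $\E\sigma$. For fixed $x,y$, the variable $\hat k(x,y)$ has mean $k(x,y)$ and variance at most $K^2/R$. Bounding the maximum in the definition of $\sigma^2$ by a sum, we get $(\E\sigma)^2\le\E\sigma^2\le2(\tau^2+K^2/R)$. Since $2592\sqrt2<4000$, inequality \eqref{eq:master} follows. \qed

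\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The choice of $\lambda$ gives
\[
K=\kappa(0)\,n^{2d/(4s+d)},\qquad\lambda^s=n^{-2s/(4s+d)},\qquad\sqrt K/n=\sqrt{\kappa(0)}\,\lambda^{2s}.
\]
The assumption on $R$ thus reads $R\ge32(2M_3)^dK/\beta$. Take a pair in $\mathcal C_{L_2}$ with $\|\xi\|_2\ge C_{L_2}\lambda^s$. We show that each term in \eqref{eq:master} is at most $\beta/2$.

\subsubsection*{Lower bound for $\theta$}

By Fourier inversion, the measure $K\Lambda$ has density $(2\pi)^{-d}g(\lambda\omega)$. Moreover, $|\phi_X-\phi_Y|^2=(2\pi)^d|\hat\xi|^2$. Plancherel's identity, the Sobolev condition and the definition of $C_{L_2}$ now give
\[
\theta=\int g(\lambda\omega)|\hat\xi(\omega)|^2d\omega
\ge\frac12\int_{\|\omega\|\le c/\lambda}|\hat\xi(\omega)|^2d\omega
\ge\frac12\Bigl(\|\xi\|_2^2-(2\pi)^dM_1^2(\lambda/c)^{2s}\Bigr)
\ge\frac{\|\xi\|_2^2}4 .
\]

\subsubsection*{Upper bound for the first term}

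By Cauchy--Schwarz on $[-M_3,M_3]^d$,
\[
0\le h\le K\|\xi\|_1^2\le K(2M_3)^d\|\xi\|_2^2\le4K(2M_3)^d\theta .
\]
Hence $\E h(\omega)^2\le4K(2M_3)^d\theta^2$, and the first term is at most $16(2M_3)^dK/R\le\beta/2$.

\subsubsection*{Upper bound for the second term}

Since $0\le k_\lambda\le K$ and $\int k_\lambda(x,y)\,dy=1$, we have $\tau^2\le KM_2$. Since $R\ge(2M_3)^dK$ and $1=\int p_X\le M_2(2M_3)^d$, we also have $K^2/R\le KM_2$. The second term is therefore at most
\[
\frac{16000\sqrt{2KM_2}}{\alpha n\|\xi\|_2^2}\le\frac{25000\sqrt{\kappa(0)M_2}}{\alpha\,C_{L_2}^2}\le\frac\beta2 .
\]
Thus $\Pb(\Delta=0)\le\beta$, which proves the bound on $\rho$. The running time is $O(NRd)$ with $R=\lceil C_Rn^{2d/(4s+d)}\rceil$. \qed

\subsection{Proof of Corollary~\ref{cor:mmd}}\label{app:mmd}

Since $\tau\le K$, the second term of \eqref{eq:master} is at most $6000K/(\alpha n\theta)$. Since $0\le h\le4K$, the first is at most $16K/(R\theta)$. Parts (i) and (ii) follow.

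For (iii), let $v$ be the difference of the means, so that $h(\omega)=2Ke^{-\omega^\top\Sigma\omega}(1-\cos\omega^\top v)$. The measure $Q(d\omega)=z^{-1}e^{-\omega^\top\Sigma\omega}\Lambda(d\omega)$ is a centered Gaussian distribution. Hence $u:=\E_Q\cos\omega^\top v$ lies in $(0,1]$, and $\E_Q\cos2\omega^\top v=u^4$. It follows that $\theta=2Kz(1-u)$ and
\[
\E h(\omega)^2\le4K^2z\,\E_Q(1-\cos\omega^\top v)^2=2K^2z(3-4u+u^4).
\]
As in \citet{ck}, we factor $3-4u+u^4=(1-u)^2(3+2u+u^2)\le6(1-u)^2$. Thus $\E h(\omega)^2\le3\theta^2/z$, and each term of \eqref{eq:master} is at most $\beta/2$. \qed

\subsection{Proof of Proposition~\ref{prop:neg}}\label{app:neg}

\subsubsection*{Choice of the distributions}

The vectors $\omega_r$, $2\omega_r$ and $\omega_r\pm\omega_{r'}$, for $r\ne r'$, are almost surely nonzero. Choose $w_0>0$ so that, with probability at least $1-\epsilon$, they all lie outside $[-w_0,w_0]^d$. For $0<w\le w_0$, the function $x\mapsto\prod_{\ell=1}^d(1-|x_\ell|/w)_+$ is the characteristic function of a product of Fej\'er densities. Let $P_X$ and $P_Y$ correspond to any two distinct values of $w$.

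Fix frequencies in the event just described. Both characteristic functions vanish at all the listed vectors. By the product-to-sum formulas, every $\psi_i$ then has mean zero and covariance $\frac K{2R}I$. By dominated convergence, it suffices to show that the conditional rejection probability tends to $\alpha$.

\subsubsection*{Limit of the rejection probability}

Put $G^\pi=\sqrt{2R/(K\eta)}\sum_ia_i\psi_i$, so that $\|G^\pi\|^2=2RV^\pi/(K\eta)$. Take two fixed permutations $\pi,\pi'$ with weights $a,a'$. The pair $(G^\pi,G^{\pi'})$ is a sum of independent centered vectors of norm $O(n^{-1/2})$. Each component has covariance $I$, and their cross-covariance is $\gamma I$, where $\gamma=\eta^{-1}\sum_ia_ia_i'$. By Lindeberg's theorem, the pair tends in law to two independent standard Gaussian vectors, uniformly over permutations with $|\gamma|\le\eta^{1/4}$. The unpermuted vector likewise tends to a standard Gaussian vector.

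If $\pi'$ is the identity, then $\gamma=b$. For independent uniform permutations, $\gamma$ therefore has the law of $b$, and the bound $\E b^2\le\eta$ in \eqref{eq:b} gives $\Pb(|\gamma|>\eta^{1/4})\le\sqrt\eta\to0$. Let $\widehat F$ be the permutation distribution function of $\|G^\pi\|^2$, and let $F$ be the $\chi^2_{2R}$ distribution function. For every $x$,
\[
\E\widehat F(x)\to F(x),\qquad
\E\widehat F(x)^2=\Pb\bigl(\|G^\pi\|^2\le x,\ \|G^{\pi'}\|^2\le x\bigr)\to F(x)^2 .
\]
So $\widehat F(x)\to F(x)$ in probability, and the rescaled critical value tends in probability to $F^{-1}(1-\alpha)$. The rescaled observed statistic tends in law to $F$. Hence the rejection probability tends to $\alpha$.

For the unbiased test, $A_1^\pi$ and $A_2^\pi$ are now averages of bounded orthogonal terms, so they tend to zero in mean square, uniformly in $\pi$. By \eqref{eq:UV}, the variable $2R(U^\pi+\eta K)/(K\eta)$ differs from $\|G^\pi\|^2$ by $o_{\Pb}(1)$, and the same argument applies. \qed

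\end{document}
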